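# The Integrality Gap of the Macroitem Bound in the Precedence Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Linear Programming (LP) relaxation of the Precedence Constrained Knapsack Problem is solved by packing groups of items, called macroitems, in order of profit-to-weight ratio. We determine how accurate the resulting bound is. Assume that profits are nonnegative and that every item, together with all the items it requires, uses at most a fraction $\delta\le 1/2$ of the capacity. On in-forests and out-forests the relative integrality gap is at most $\delta$, as in the classical knapsack problem. We construct directed trees on which it is $\Omega(\delta\log(1/\delta))$, and we prove that this order is the worst possible on forests. More generally, on every class of undirected graphs that is closed under subgraphs and has arbitrarily large members, the worst relative gap over all acyclic orientations is $\Theta(\delta)$, $\Theta(\delta\log(1/\delta))$, $\Theta(\sqrt\delta)$, or $1$. The four cases are separated by bounded pathwidth, bounded treewidth, and exclusion of a minor. Finally, we construct forests with $n$ items, unit weights and profits at most 7 on which LP-based branch-and-bound with variable branching needs $2^{n/2^{O(g)}}$ leaves to certify an additive error $g\ge1$. An upper bound of the same form holds on forests where item ratios and the total weight required by an item are bounded.

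**Keywords:** Precedence Constrained Knapsack Problem, Integrality gap, Forests, Graph minors, Branch-and-bound

## 1 Introduction

An instance of the *Precedence Constrained Knapsack Problem* (PCKP) consists of a directed acyclic graph $\mathcal G=(\mathcal I,\mathcal A)$ on $n$ items, integer profits $p_i$, positive integer weights $w_i$, and a positive integer capacity $c$ smaller than the total weight. A set of items is *closed* if no arc leaves it, so that an arc $(i,j)$ means that $i$ requires $j$. The goal is a closed set of weight at most $c$ with maximum profit. Without arcs this is the classical *Knapsack Problem* (KP).

We assume throughout that profits are nonnegative and not all zero. Remark 1 shows that this assumption is needed. We denote by $D$ the largest total weight of the items reachable from a single item, that item included. In the KP, $D$ is the largest item weight.

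Two properties make Dantzig's LP bound for the KP useful [5]. It is obtained by a greedy rule, and it exceeds the integer optimum by at most $\lambda D$, where $\lambda$ is the ratio of the split item. Dose, Furini and Locatelli [8], building on [4, 14], extend the first property to the PCKP, with *macroitems* in place of items. They compute the optimal sequence of macroitems in $O(n^2)$ time on directed forests. They obtain $O(n\log n)$ on in-forests (all out-degrees at most one) and out-forests (all in-degrees at most one). They ask about graphs beyond forests and about the use of this structure in branch-and-bound.

For the running time, the orientation of the forest is not a real obstacle. Through the standard equivalence between parametric closure and isotonic regression, the $O(n\log n)$ algorithm of [12] covers every orientation. In this paper we study the second property, for which the orientation does matter.

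The closest earlier results concern rooted trees, the classical setting of [11]. On out-trees, Linhares and Swamy [15] round the LP solution while losing at most the profit of one root-to-leaf path. On in-trees, Disser et al. [7] construct nested solutions that match the integer optimum at every capacity, provided the capacity is increased by $D$. On general graphs, the connection with dense subgraph problems is known to produce large gaps, and the formulation has been strengthened by valid inequalities, see, e.g., [3]. We are not aware of tight gap bounds between these extremes, even for arbitrarily oriented trees.

We show that on directed forests the worst additive gap is $\Theta(\lambda D\log n)$, where $\lambda$ is now the ratio of the split macroitem. We then determine the order of the worst relative gap, subject to $D\le\delta c$ with $\delta\le1/2$, for every subgraph-closed class with arbitrarily large members.

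| Class of underlying graphs | Example | Worst relative gap |
|---|---|---|
| bounded pathwidth | disjoint unions of paths | $\Theta(\delta)$ |
| bounded treewidth, unbounded pathwidth | forests | $\Theta(\delta\log(1/\delta))$ |
| an excluded minor, unbounded treewidth | planar graphs | $\Theta(\sqrt\delta)$ |
| no excluded minor | maximum degree three | $1$ |

The constants depend on the class. We also show that, on forests, exponentially many branch-and-bound nodes can be necessary to recover the additive accuracy that in-forests and out-forests have at the root node.

Section 2 fixes notation and reduces the problem to rounding the split macroitem. Section 3 constructs the instances with large gaps, and Section 4 proves matching upper bounds. Section 5 combines them into the classification. Section 6 deals with branch-and-bound, and Section 7 concludes.

## 2 The LP relaxation of the PCKP and its integrality gap

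### 2.1 Notation

Let $\zeta$ be the optimal value of the PCKP, and let

$$
\zeta_{\rm LP}:=\max_{\boldsymbol x\in[0,1]^{\mathcal I}}\Big\{\sum_i p_ix_i:\ \sum_i w_ix_i\le c,\quad x_i\le x_j\ \ \text{for }(i,j)\in\mathcal A\Big\}.
$$

The *additive gap* is $\zeta_{\rm LP}-\zeta$, and the *relative gap* is $(\zeta_{\rm LP}-\zeta)/\zeta_{\rm LP}$.

For $M\subseteq\mathcal I$, we write $P(M)$ and $W(M)$ for its profit and weight, and $\mathcal G[M]$ for the induced subgraph. The *ratio* of $M$ is $P(M)/W(M)$. For $Y\subseteq M$, let $F_M(Y)$ be the set of items reachable from $Y$ in $\mathcal G[M]$, and let $B_M(Y)$ be the set of items that reach $Y$ in $\mathcal G[M]$. Both sets contain $Y$. Thus

$$
D=\max_{i\in\mathcal I}W(F_{\mathcal I}(\{i\})),\qquad W(F_M(Y))\le |Y|\,D .
$$

Adjacency, connectivity, pathwidth, treewidth and minors refer to the underlying undirected graph; see [6] for definitions. Logarithms are in base two.

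**Definition 1.** For a class $\mathscr C$ of undirected graphs and $\delta>0$, let $\gamma_{\mathscr C}(\delta)$ be the supremum of the relative gap over all instances with underlying graph in $\mathscr C$ and $D\le\delta c$.

*Remark 1.* With negative profits the relative gap can equal one on an in-tree, however small $D/c$ is. Take unit weights, one item of profit $-c$, and $2c$ items of profit one that require it. Then $D=2$ and $\zeta=0<\zeta_{\rm LP}$.

### 2.2 Reduction to the split macroitem

We use the following description of the LP optimum.

**Proposition 1** ([8, Theorems 1–3]). *The optimal sequence of macroitems $(\mathcal I_1,\dots,\mathcal I_k)$ is a partition of $\mathcal I$ with decreasing ratios, in which every union $\mathcal M_r=\mathcal I_1\cup\dots\cup\mathcal I_r$ is closed. No nonempty closed set of $\mathcal G[\mathcal I_r]$ has a larger ratio than $\mathcal I_r$. Let $h$ be the first index with $W(\mathcal M_h)>c$, let $\lambda$ be the ratio of the split macroitem $\mathcal I_h$, and let $\tilde c=c-W(\mathcal M_{h-1})$. Then*

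$$
\zeta_{\rm LP}=P(\mathcal M_{h-1})+\lambda\tilde c\ \ge\ \lambda c .
$$

The formula is stated in [8] for $\lambda>0$. It also holds for $\lambda=0$, since $\mathcal M_{h-1}$ then contains all the profit.

Discarding the split macroitem may lose the entire LP value. We therefore look for a closed part of it that earns almost its proportional share of the profit.

**Definition 2.** A nondecreasing function $E\ge0$ is a *rounding error* for $(\mathcal G,\boldsymbol w)$ if the following holds. For every nonnegative profit vector, every nonempty $M\subseteq\mathcal I$ and every $b\in[0,W(M)]$, there is a closed set $X$ of $\mathcal G[M]$ with

$$
W(X)\le b,\qquad P(X)\ge\frac{P(M)}{W(M)}\,\big(b-E(b)\big). \tag{1}
$$

When $b\le E(b)$, the empty set satisfies (1).

**Proposition 2.** *If $E$ is a rounding error, then the additive gap is at most $\lambda E(c)$ and the relative gap is at most $E(c)/c$.*

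*Proof.* Apply (1) with $M=\mathcal I_h$ and $b=\tilde c$. The set $\mathcal M_{h-1}\cup X$ is feasible and has profit at least $\zeta_{\rm LP}-\lambda E(\tilde c)$. Now use $\tilde c\le c$ and $\zeta_{\rm LP}\ge\lambda c$. □

## 3 Instances with a large integrality gap

### 3.1 From edge boundaries to integrality gaps

In [8], optimal dual solutions are described by flows inside the macroitems. We reverse this description: we prescribe one unit of flow on every arc and choose the profits to match. An integer solution then loses one unit of profit on each arc that it cuts. Let $\partial X$ denote the set of edges with exactly one end in $X$.

**Definition 3.** Given a bipartite graph of maximum degree at most three, its *unit-flow instance* is obtained by directing all edges from one side to the other and setting

$$
w_i=1,\qquad p_i=4+\deg^+(i)-\deg^-(i)\in\{1,\dots,7\}.
$$

**Proposition 3.** *A unit-flow instance with capacity $0<c<n$ has $D\le4$, $\lambda=4$, $\zeta_{\rm LP}=4c$, and*

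$$
\zeta_{\rm LP}-\zeta\ \ge\ \min\{|\partial X|:\ X\subseteq\mathcal I,\ |X|=c\}.
$$

*Proof.* Every item reaches at most three others, so $D\le 4$. For every vector $\boldsymbol x$,

$$
\sum_i p_ix_i=4\sum_i x_i-\sum_{(i,j)\in\mathcal A}(x_j-x_i). \tag{2}
$$

Hence every nonempty closed set has ratio at most 4, while $\mathcal I$ has ratio 4. So there is a single macroitem, and $\zeta_{\rm LP}=4c$.

Let $X$ be feasible, and extend it arbitrarily to a set $X'$ of $c$ items. Each added item creates at most three boundary edges, so (2) gives

$$
4c-P(X)=4(c-|X|)+|\partial X|\ge|\partial X'|. \qquad\square
$$

### 3.2 Directed trees

Let $T_d$ be the complete binary tree with $N=2^d-1$ vertices. We take $d\ge2$ even, so that $3$ divides $N$. It is known that subsets of $T_d$ of certain sizes have $\Omega(d)$ boundary edges [2, 9]. We give a short proof of a version that allows any number of copies of the tree.

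**Proposition 4.** *In a disjoint union of copies of $T_d$, every set $X$ with $|X|\equiv N/3\pmod N$ satisfies $|\partial X|\ge d/6$.*

*Proof.* Let $\|y\|$ be the distance from $y$ to the nearest integer, and define

$$
\varphi(x):=\sum_{j=0}^{d-1}\Big\|\frac{2^jx}{N}\Big\|,\qquad x\in\mathbb Z .
$$

This function is even, subadditive, and periodic with period $N$. Since $2^d\equiv1\pmod N$, we have $\varphi(2x)=\varphi(x)$. Moreover $\varphi(1)\le\sum_{j<d}2^j/N=1$. It follows that $\varphi(2^j-1)\le2$ for every $j\ge0$. On the other hand, $\varphi(N/3)=d/3$.

The indicator vector of $X$ is obtained as follows. Start with the copies whose root is in $X$. For each edge of $\partial X$, add the subtree below it if its lower end is in $X$, and subtract that subtree otherwise. Thus, modulo $N$, the number $|X|$ is a sum of $|\partial X|$ terms of the form $\pm(2^j-1)$. Subadditivity gives $d/3\le2|\partial X|$. □

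The next result shows that Dantzig's guarantee fails on directed trees, even up to a constant factor.

**Theorem 1.** *The unit-flow instance of $T_d$ with $c=N/3$ has $\lambda D\le16$ and additive gap at least $\frac16\log(n+1)$. For every $0<\delta\le1/2$, one of these instances has $D\le\delta c$ and relative gap at least $\delta\log(1/\delta)/408$.*

*Proof.* The first statement follows from Propositions 3 and 4. For the second, take the least even $d$ with $c=(2^d-1)/3\ge4/\delta$. Increasing $d$ by two replaces $c$ by $4c+1$, so $c\le17/\delta$. Also $d\ge\log(1/\delta)$. The relative gap is at least $d/(24c)$. □

### 3.3 Planar and general graphs

On planar graphs the same construction gives a larger gap.

**Proposition 5.** *For every $0<\delta\le1/2$, there is a planar instance of maximum degree three with $D\le\delta c$ and relative gap at least $\sqrt\delta/24$.*

*Proof.* Let $k=\lceil2/\sqrt\delta\rceil$. In the grid with $k$ rows and $2k$ columns, keep all horizontal edges, and keep the edge between $(i,j)$ and $(i+1,j)$ exactly when $i+j$ is even. This graph is planar and bipartite, with maximum degree three. Each row is connected, and so is each strip formed by columns $2j-1$ and $2j$. Take its unit-flow instance with $c=k^2$.

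Let $X$ contain half of the vertices. If some row lies inside $X$ and another lies outside, then each of the $k$ strips contains an edge of $\partial X$. Otherwise all uncut rows lie on the same side. There are then at most $k/2$ of them, and at least $k/2$ rows contain an edge of $\partial X$. By Proposition 3, the relative gap is at least $1/(8k)\ge\sqrt\delta/24$. □

The last example is the usual dense subgraph instance, modified to have bounded degree.

**Proposition 6.** *For every $\delta>0$, there are instances of maximum degree three with $D\le\delta c$ and relative gap arbitrarily close to one.*

*Proof.* Take $m\ge3$ disjoint directed paths, each with $2m-1$ items of profit zero. For every pair of paths, add an item of profit one with an arc into each of the two. On each path, the $m-1$ new arcs enter its first $m-1$ items, one each. All weights are one, so $D<4m$.

Set $k=\lceil4/\delta\rceil$ and $c=km$, which is less than the total weight for large $m$. The ratio of $\mathcal I$ is $(m-1)/(5m-3)\ge1/6$, so a constant vector gives $\zeta_{\rm LP}\ge km/6$. Selecting a profitable item requires more than $m$ items on each of its two paths. Hence the profitable items of a feasible set involve at most $k$ paths, and $\zeta\le k^2/2$. Let $m\to\infty$. □

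## 4 Rounding the split macroitem

### 4.1 In-forests, out-forests and bounded pathwidth

In these cases an averaging argument suffices. The statement for in-forests and out-forests is close to the results of [7, 15] and is included for comparison.

**Proposition 7.** *If $\mathcal G$ has pathwidth at most $t$, then the constant $(2t+3)D$ is a rounding error. If $\mathcal G$ is an in-forest or an out-forest, then the constant $D$ is a rounding error.*

*Proof.* Let $E$ be the stated constant, and assume $b>E$. Given an ordering of $M$, place its items consecutively on a circle, as segments of lengths $w_i$. Choose a uniformly random window of length $b-E$, and let $A$ be the set of items whose segments end in the window. Each item belongs to $A$ with probability $(b-E)/W(M)$. Fix a window with $P(A)\ge P(M)(b-E)/W(M)$.

We may assume $A\neq\emptyset$. It is a cyclic interval of the ordering, and its first item $f$ satisfies $W(A\setminus\{f\})\le b-E$. It remains to choose the ordering so that $X=F_M(A)$ has weight at most $b$.

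For bounded pathwidth, order the items by their first bag in a path decomposition. The edges between a prefix and the remaining items are all covered by the first bag of the next item. So a set $Y$ of at most $2t+2$ items covers all edges between $A$ and $M\setminus A$. Then $X\subseteq A\cup F_M(Y)$, and $W(X)\le(b-E)+D+(2t+2)D=b$.

For an in-forest, use a depth-first preorder of $\mathcal G[M]$ starting from its sinks. Then $X\subseteq A\cup F_M(\{f\})$. For an out-forest, list the components one at a time, placing every item after its out-neighbors. Then $X$ lies in the union of $A$ and the component of $f$, and this component is reachable from its root. In both cases $W(X)\le(b-E)+D=b$. □

### 4.2 Rounding by separators

There are two ways to remove an item from consideration. We can select it and pay for the weight it requires, or we can reject it and lose the profit that depends on it. The following definition allows both.

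**Definition 4.** An *$s$-separator* of a nonempty set $M$ is a pair $(Y',Y'')$ of subsets of $M$ such that every component of $\mathcal G[M\setminus(Y'\cup Y'')]$ has weight at most $W(M)/2$, and

$$
W(F_M(Y'))\le s,\qquad P(B_M(Y''))\le s\,\frac{P(M)}{W(M)} .
$$

We apply separators at geometrically decreasing scales, as in the bisection argument of [16]. The split macroitem can be much heavier than the capacity. It is therefore important that scales above $b$ are charged only a proportional part of their cost.

**Proposition 8.** *Let $s(\cdot)\ge0$ be nondecreasing, and let $x_0>0$ be such that $s(x)\le x/12$ for $x>x_0$. Suppose that, for all nonnegative profits, every $M$ with $W(M)>x_0$ has an $s(W(M))$-separator. Put $x_j=(4/3)^jx_0$. Then*

$$
E(b)=x_0+2\sum_{j\ge1}s(x_j)\min\{1,\,b/x_{j-1}\} \tag{3}
$$

*is a rounding error.*

*Proof.* Let $E_J$ be (3) with the sum restricted to $j\le J$. We prove by induction on $J$ that (1) holds with $E_J$, for all nonnegative profits, whenever $W(M)\le x_J$. For $J=0$, the empty set works.

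For the inductive step, write $W=W(M)$, $\rho=P(M)/W$, $s=s(W)$ and $e=E_{J-1}(b)$. We may assume that $x_{J-1}<W\le x_J$, that $\rho>0$, and that $b>e$.

Take an $s$-separator $(Y',Y'')$. The remaining components have weight at most $W/2$ each, so they can be grouped into two sets $A_1,A_2$ of weight at most $2W/3$. Define

$$
Z=F_M(Y'),\qquad U=B_M(Y''),\qquad M_r=Z\cup(A_r\setminus U)\quad(r=1,2).
$$

An arc starting in $A_r\setminus U$ cannot end in $U$, so it ends in $A_r\setminus U$ or in $Y'$. Thus $M_1$ and $M_2$ are closed in $\mathcal G[M]$. Their intersection is $Z$, and their union contains $M\setminus U$.

Regard $M_1$ and $M_2$ as separate instances, with the profits of $Z$ set to zero in one of them. Closed sets of the two instances combine into a closed set of $\mathcal G[M]$. Its weight is at most the sum of their weights, and its profit is at least the sum of their profits. The total weights $W_r$ and total profits $P_r$ of the two instances satisfy

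$$
W_r\le\tfrac23W+s\le x_{J-1},\qquad W_1+W_2\le W+s,\qquad P_1+P_2\ge\rho(W-s).
$$

Number the instances so that their ratios satisfy $\rho_1\ge\rho_2$, giving ratio zero to an empty instance. Put

$$
\bar\rho=\frac{P_1+P_2}{W_1+W_2},\qquad \rho'=\rho\,\frac{W-s}{W+s}.
$$

Then $\rho_1\ge\bar\rho\ge\rho_2$ and $\bar\rho\ge\rho'$. There are three cases.

- If $b\le W_1$, induction in $M_1$ gives profit at least $\rho_1(b-e)$.
- If $W_1<b<W_1+W_2$, take all of $M_1$ and apply induction in $M_2$ with capacity $b-W_1$. The profit is at least $P_1+\rho_2(b-W_1)-\rho_2e\ge\bar\rho\,b-\bar\rho\,e$.
- If $b\ge W_1+W_2$, take both sets. The profit is at least $\rho(W-s)\ge\rho'b$.

In every case the profit is at least

$$
\rho'(b-e)\ge\rho\Big(1-\frac{2s}{W}\Big)(b-e)\ge\rho\Big(b-e-\frac{2sb}{W}\Big).
$$

Since $sb/W\le s(x_J)\min\{1,b/x_{J-1}\}$, this is at least $\rho(b-E_J(b))$. □

### 4.3 Forests and bounded treewidth

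The first application matches Theorem 1.

**Theorem 2.** *If $\mathcal G$ has treewidth at most $t$, then*

$$
E(b)=(t+1)D\,\big(22+5\log(1+b/D)\big)
$$

*is a rounding error. In particular, the additive gap on directed forests is $O(\lambda D\log n)$.*

*Proof.* In a tree decomposition of $\mathcal G[M]$ of width at most $t$, some bag $Y'$ leaves only components of weight at most $W(M)/2$. Hence $(Y',\emptyset)$ is an $s$-separator for the constant $s=(t+1)D$.

Apply Proposition 8 with $x_0=12s$. At most $1+\log_{4/3}(1+b/D)$ indices $j\ge1$ satisfy $x_{j-1}\le b$. Over the other indices, the terms $b/x_{j-1}$ sum to at most 4. The stated bound follows because $2/\log(4/3)<5$. For the last statement, use Proposition 2 with $t=1$ and $c<W(\mathcal I)\le nD$. □

### 4.4 Graphs with an excluded minor

Separators with few vertices are not enough here, because the number of items is not bounded in terms of $W(M)/D$. We adapt the argument of Alon, Seymour and Thomas [1]. Distance is measured by the number of directed paths used, an idea from Thorup's work on planar reachability [19]. Related separators for families of connected subgraphs appear in [13].

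**Proposition 9.** *Suppose that $\mathcal G$ has no $K_q$ minor. Let $M$ be nonempty and let $\ell\ge1$ be an integer. Call $Y\subseteq M$ cheap if*

$$
W(F_M(Y))\le q\ell D\qquad\text{or}\qquad P(B_M(Y))\le 5qP(M)/\ell .
$$

*Then there are at most $q-1$ cheap sets whose removal from $\mathcal G[M]$ leaves only components of weight at most $W(M)/2$.*

*Proof.* We work inside $\mathcal G[M]$ and suppose that the conclusion fails. Call a set *heavy* if its weight exceeds $W(M)/2$. Note that subsets of cheap sets are cheap.

A *configuration* $(H;C_1,\dots,C_k)$, with $k\ge0$, consists of disjoint nonempty connected sets such that:

1. $H$ is heavy, and no arc enters $H$;
2. the sets $C_1,\dots,C_k$ are pairwise adjacent;
3. every neighbor of $H$ outside $H$ lies in some $C_i$, and the set $N_i$ of these neighbors in $C_i$ is cheap.

By assumption, $\mathcal G[M]$ has a heavy component, which gives a configuration with $k=0$. Choose a configuration minimizing first $|H|$ and then $k$. Let $A_i$ be the set of items of $H$ adjacent to $C_i$. By minimality of $k$, each $A_i$ is nonempty. The configuration therefore gives a $K_{k+1}$ minor, so $k\le q-2$.

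We use the following fact twice.

$(*)$ *If $Y\subseteq H$ is cheap and closed in $\mathcal G[H]$, then $\mathcal G[H\setminus Y]$ has a heavy component $H'$, and no arc enters $H'$.*

Indeed, removing the at most $q-1$ cheap sets $N_1,\dots,N_k,Y$ leaves a heavy component. Two heavy sets intersect, so this component meets $H$ and is a component of $\mathcal G[H\setminus Y]$. An arc entering it would start in $Y$ or outside $H$, and both are impossible.

Let $\operatorname{dist}$ be the distance in the auxiliary graph on $H$ that joins two items whenever one is reachable from the other in $\mathcal G[H]$. The distance to the empty set is infinite. If $k\ge1$, define

$$
R_1=A_1,\qquad R_{i+1}=\{v\in A_{i+1}:\operatorname{dist}(v,R_i)\le\ell\}\quad(i<k).
$$

*Case 1: $k=0$ or $R_k\ne\emptyset$.* There is a nonempty connected subset of $H$ that meets every $A_i$ and is a union of at most $q\ell$ directed paths. For $k\le1$ a single item suffices, and otherwise we trace back from $R_k$ to $R_1$.

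Let $Y$ consist of all items reachable from this subset in $\mathcal G[H]$. Then $Y$ is connected and closed in $\mathcal G[H]$. It is cheap, because all its items are reachable from the first items of these paths. With $H'$ given by $(*)$, the tuple $(H';C_1,\dots,C_k,Y)$ is a configuration with $|H'|<|H|$, a contradiction.

*Case 2: $k\ge1$ and $R_k=\emptyset$.* For $i<k$ and $1\le j\le\ell$, put

$$
L_{ij}=\{v\in H:\operatorname{dist}(v,R_i)=j\},\qquad Y_{ij}=F_H(L_{ij}).
$$

No arc enters $H$, so $B_M(Y_{ij})=B_H(Y_{ij})$. Every item of this set has distance between $j-2$ and $j+2$ from $R_i$. For fixed $i$, each item therefore lies in at most five of these sets. Choose $j(i)$ with $P(B_M(Y_{i,j(i)}))\le5P(M)/\ell$. The union $Y=\bigcup_{i<k}Y_{i,j(i)}$ is cheap and closed in $\mathcal G[H]$. Let $H'$ be given by $(*)$.

Suppose that $H'$ meets $R_i$, with $i<k$. Since $H'$ is connected and avoids $L_{i,j(i)}$, all its items are within distance $\ell$ of $R_i$. Hence $H'\cap A_{i+1}\subseteq R_{i+1}$. As $R_1=A_1$ and $R_k=\emptyset$, the set $H'$ cannot meet every $A_i$. Fix $i$ with $H'\cap A_i=\emptyset$.

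Let $C'$ be the component of $\mathcal G[(C_i\cup H)\setminus H']$ containing $C_i$, and put $H''=H\setminus C'$. Since $A_i\subseteq C'$, we have $H'\subseteq H''\subsetneq H$. Every component of $\mathcal G[H\setminus H']$ is adjacent to $H'$. Each such component is either contained in $C'$, or disjoint from and nonadjacent to $C'$. Thus $H''$ is connected, and every edge between $C'$ and $H''$ has an end in $H'$.

No arc enters $H$ or $H'$, so no arc enters $H''$. A neighbor of $H''$ in $C'$ is adjacent to $H'$, hence is not in $C_i$, and hence belongs to $Y$. All other neighbors of $H''$ lie in the sets $N_j$ with $j\ne i$. Replacing $H$ by $H''$ and $C_i$ by $C'$ therefore gives a configuration, contradicting the minimality of $|H|$. □

Balancing the two kinds of cheap sets gives a bound that matches Proposition 5.

**Theorem 3.** *If $\mathcal G$ has no $K_q$ minor, then $E(b)=235\,q^2\sqrt{Db}$ is a rounding error. In particular, the relative gap is at most $235\,q^2\sqrt{D/c}$.*

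*Proof.* Put $a=5q^2$, $s(x)=a\sqrt{Dx}$ and $x_0=144a^2D$. For $W=W(M)>x_0$, apply Proposition 9 with $\ell=\lceil\sqrt{W/D}\,\rceil$. Let $Y'$ be the union of the cheap sets that satisfy the weight condition, and let $Y''$ be the union of the others. Then

$$
W(F_M(Y'))\le q^2\ell D\le s(W),\qquad P(B_M(Y''))\le \frac{5q^2P(M)}{\ell}\le s(W)\frac{P(M)}{W}.
$$

So Proposition 8 applies. Splitting the sum at $b$ into two geometric series, we bound (3) by

$$
x_0+2a\sqrt{4D/3}\ \sum_{j\ge0}\min\Big\{\sqrt{x_j},\frac{b}{\sqrt{x_j}}\Big\}
\le x_0+2a\sqrt{4D/3}\ \frac{2\sqrt b}{1-\sqrt{3/4}}
\le x_0+35a\sqrt{Db}.
$$

If $b\ge x_0$, then $x_0\le12a\sqrt{Db}$, and the total is at most $47a\sqrt{Db}=E(b)$. If $b<x_0$, then $b\le12a\sqrt{Db}\le E(b)$, and the empty set satisfies (1). The last statement follows from Proposition 2. □

## 5 Classification of the integrality gap

To transfer the examples of Section 3 to other classes, we show that subdividing edges does not reduce the attainable gap.

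**Proposition 10.** *Consider an instance with $D\le\delta c$, where $0<\delta\le1$. Every subdivision of its underlying graph supports an instance with $D'\le\delta c'$ and at least the same relative gap.*

*Proof.* Replace each arc by a directed path with the same direction. Give the $a$ new items weight one and profit zero. Choose an integer $K\ge1+a/\delta$, multiply the old weights by $K$, and set $c'=Kc+K-1$. This is less than the new total weight, and $D'\le KD+a\le\delta c'$.

The old items of a new feasible set form a closed set of original weight at most $c$. So the integer optimum does not increase. An old LP solution extends by giving the value $x_j$ to the new items on arc $(i,j)$. Its weight is at most $Kc+a\le c'$, so the LP optimum does not decrease. □

We also need three standard results:

- graphs excluding a fixed forest as a minor have bounded pathwidth [17];
- graphs excluding a fixed planar graph as a minor have bounded treewidth [18];
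- if a graph of maximum degree at most three is a minor of $G$, then $G$ has a subdivision of it as a subgraph [6, Section 1.7].

**Theorem 4.** *Let $\mathscr C$ be a class of graphs that is closed under subgraphs and has arbitrarily large members. For nonnegative profits and $0<\delta\le1/2$, with constants depending only on $\mathscr C$:*

1. *if $\mathscr C$ has bounded pathwidth, then $\gamma_{\mathscr C}(\delta)=\Theta(\delta)$;*
2. *if $\mathscr C$ has bounded treewidth and unbounded pathwidth, then $\gamma_{\mathscr C}(\delta)=\Theta(\delta\log(1/\delta))$;*
3. *if $\mathscr C$ excludes a minor and has unbounded treewidth, then $\gamma_{\mathscr C}(\delta)=\Theta(\sqrt\delta)$;*
4. *if every graph is a minor of a member of $\mathscr C$, then $\gamma_{\mathscr C}(\delta)=1$.*

*Proof.* The first three upper bounds follow from Proposition 2, combined with Proposition 7, Theorem 2 and Theorem 3, respectively. The fourth is trivial.

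The class contains all edgeless graphs. With $k=\lceil1/\delta\rceil$, take $k+1$ isolated items of weight and profit two, and $c=2k+1$. The relative gap is $1/(2k+1)\ge\delta/4$, which proves the first lower bound.

In case 2, the results above show that $\mathscr C$ contains a subdivision of every $T_d$. In case 3, it contains a subdivision of every planar graph of maximum degree three. In case 4, it contains a subdivision of every graph of maximum degree three. Apply Proposition 10 to the instances of Theorem 1, Proposition 5 and Proposition 6, respectively. □

*Remark 2.* The four cases are exhaustive. For example, no such class has a worst relative gap of order $\delta^{2/3}$ or $\delta^{1/3}$. If the gap tends to zero with $\delta$ at all, it is $O(\sqrt\delta)$.

## 6 Branch-and-bound on directed forests

We now ask how much branching is needed to remove the logarithmic loss. We allow any choice of branching variables and assume that an optimal solution is known from the start.

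**Definition 5.** A *branch-and-bound tree* is a binary tree in which every internal node fixes some variable to zero in one child and to one in the other. It *certifies error $g$* if, at every leaf, the LP relaxation is infeasible or has value at most $\zeta+g$.

By Propositions 2 and 7, the root alone certifies error $\lambda D$ on in-forests and out-forests. For general forests, we combine Proposition 4 with Jeroslow's idea of using many interchangeable copies [10].

**Theorem 5.** *Let $g,m\ge1$ be integers, and put $d=6g+2$ and $N=2^d-1$. Consider the unit-flow instance on $2m+1$ copies of $T_d$, with $n=(2m+1)N$ items and capacity $c=mN+N/3$. Every branch-and-bound tree certifying error $g$ has at least*

$$
2^{m+1}\ \ge\ 2^{\,n/2^{6g+3}}
$$

*leaves. This remains true if the relaxation includes all inequalities with at most $m$ nonzero coefficients that are valid for the feasible sets of the instance.*

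*Proof.* By Propositions 3 and 4, we have $\zeta+g<4c$. Toss an independent fair coin for each copy. Walk down the branch-and-bound tree, fixing each branching variable to the value of the coin of its copy.

Suppose that the walk reaches a leaf after touching at most $m$ copies. Give all items of each touched copy the value of its coin. At most $m$ copies receive value one, and at least $m+1$ copies are untouched. We can therefore give the untouched copies a common value in $[0,1]$ so that the total weight is exactly $c$. The resulting vector is constant on each copy and feasible at the leaf. By (2), its value is $4c$.

This vector also satisfies the additional inequalities. Each of them involves at most $m$ copies. On these copies the vector is a convex combination of unions of whole copies, and all such unions are feasible. The leaf therefore violates Definition 5.

Hence the walk always touches at least $m+1$ copies. Every leaf is then reached with probability at most $2^{-(m+1)}$, which proves the claim. □

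The next result shows that this form of dependence on $g$ is the right one.

**Theorem 6.** *Let $\mathcal G$ be a directed forest with nonnegative profits, and let $\rho=\max_i p_i/w_i$. For every integer $N\ge1$, some branch-and-bound tree with at most $2^{n/N}$ leaves certifies error $\rho D\,(44+10\log(1+N))$.*

*Proof.* Root each component arbitrarily. Repeatedly mark a deepest item whose remaining subtree has more than $N$ items, and detach that subtree. At most $n/N$ items are marked, and deleting them leaves components with at most $N$ items. Branch on all marked items.

Consider a leaf with a feasible relaxation. Select everything reachable from an item fixed to one, and reject everything that reaches an item fixed to zero. What remains is a PCKP on a forest whose components have weight at most $ND$. If its capacity is zero or at least its total weight, its relaxation has an integer optimum.

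Otherwise, let $\lambda'\le\rho$ be the ratio of its split macroitem. By Proposition 1, every component of this macroitem has ratio at most $\lambda'$, and hence exactly $\lambda'$. Pack the preceding macroitems, and then pack whole components until one does not fit. Apply Theorem 2, with $t=1$, to that component and the remaining capacity $b<ND$. This gives a feasible solution of the original instance whose profit is within $2\lambda'D(22+5\log(1+N))$ of the value at the leaf. □

*Remark 3.* The instances of Theorem 5 have $\rho D\le28$. Among forests with this property, the worst-case number of leaves needed to certify error $g$ is therefore $2^{n/2^{\Theta(g)}}$, for sufficiently large $g$ and the values of $n$ in that theorem. The lower bound concerns the method only, since unit-weight forests can be solved in polynomial time by dynamic programming.

## 7 Conclusion

For nonnegative profits, we have determined how far the accuracy of Dantzig's bound extends to macroitems. It is preserved on in-forests and out-forests, and up to a constant factor on graphs of bounded pathwidth. General directed forests lose a logarithmic factor, and removing this loss by variable branching can require exponentially many nodes. On subgraph-closed classes with arbitrarily large members, only four orders of the worst relative gap occur.

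We have not optimized the constants. In particular, the leading constant for forests and the best dependence on $q$ in Theorem 3 remain open. It would also be interesting to know whether branching on general linear disjunctions can always certify an error $O(\lambda D)$ on forests with polynomially many nodes.
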